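# Turnpike properties in nonlinear system identification with fading memory and noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when fixing the initial state in simulation error minimization (SEM) leaves the optimal outputs essentially unchanged. Schiller and Müller proved that, under cost reachability, this cumulative turnpike property is equivalent to strict dissipativity and to coercivity of the value function. We strengthen this equivalence for models that evolve on a compact set and forget their initial state uniformly, at any rate. For recurrent inputs and weights bounded by a multiple of their average, the cumulative turnpike property is equivalent, without cost reachability, to strict dissipativity, to a pointwise bound, and to convergence in the mean. We then consider least squares with exponentially forgetting Lipschitz models, i.i.d. inputs, and bounded centered i.i.d. noise with a density whose support contains a neighborhood of zero. All these properties hold almost surely if the plant has a unique best steady-state approximation. They all fail almost surely if the set of best approximations is disconnected or meets a closed half-space in a disconnected set. The failure is proved for every positive optimization tolerance, and for exact minimizers if there are finitely many optimal parameters with distinguishable transients. For analytic models satisfying a quadratic growth condition, the turnpike property holds in this setting with the comparison function $s^2/\log\log(16+1/s)$, and this order cannot be improved in general.

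## 1. Introduction

SEM fits a state-space model by comparing its simulated response with measured outputs. The initial state of the simulation is often fixed in advance to simplify training. The turnpike property expresses that this shortcut does little harm: the fitted outputs stay close to those obtained when the initial state is optimized too.

This point of view was introduced for recurrent networks in [2] and developed by Schiller and Müller in [1]. The main result [1, Th. 1] states that, under cost reachability, the cumulative turnpike property, coercivity of the value function, and strict dissipativity are equivalent. It parallels results in optimal control [4]. The later work [3] concerns gradients at a fixed parameter rather than optimal solutions.

The three properties in [1, Th. 1] all refer to the optimal solutions for every dataset size, and so does the optimality condition used in [1, Th. 2] to verify them. That condition is known to hold when the residuals have finite energy, which excludes persistent noise. This leaves open which models and plants produce turnpike behavior with noisy data.

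Several statistical results are related. Convergence of estimates to the minimizers of a limit cost is classical [5, 6]. Multiple minimizers are known to reduce the stability of empirical risk minimization over finite classes [7], and they were studied through the law of the iterated logarithm for Fréchet means in [8]. Non-identifiable analytic models are treated in [9], and iterated logarithms for mixtures in [10]. We use ideas from these works, which do not address the initial state.

**Contributions.** In Section 3, we replace cost reachability by fading memory and recurrence of the input, and we add a pointwise and a mean turnpike property to the equivalence (Theorem 1). Unlike [1, Th. 1], this requires a stability assumption, but it covers problems where reachability fails. In Section 4, we add two further equivalent statements for least squares with i.i.d. inputs and noise (Theorem 2). These are uniqueness of the best steady-state approximation, and dissipativity with a storage function that is independent of the dataset size. Necessity of uniqueness needs a geometric restriction and, for exact minimizers, a condition on the transients. Theorem 3 gives a rate for analytic models with quadratic growth. The examples in Section 5 show that the geometric restriction cannot be omitted and that the rate is sharp.

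**Notation.** Intervals of time indices are integer intervals, and $|\cdot|$ is the Euclidean norm. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero. The class $\mathcal L$ consists of the continuous non-increasing functions that tend to zero. We write $\Gamma_N:=\sqrt{2N\log\log N}$. Constants $C>0$ and $\lambda\in(0,1)$ are deterministic and may change from line to line.

## 2. Problem setting

### 2.1. Preliminaries

Consider the model
$$x^+=f(x,u;\theta),\qquad y=h(x,u;\theta)\in\mathbb R^p,$$
with continuous $f$ and $h$. The parameter set $\Theta\subset\mathbb R^o$, the input set $\mathcal U$, and the state sets $\mathcal X_0\subset\mathcal X$ are compact, and $f(\mathcal X\times\mathcal U\times\Theta)\subset\mathcal X$. The data $(u_j,y_j^{\rm d})$, $j\in\mathbb N$, are bounded, with $u_j\in\mathcal U$. Let $y_j(x,\theta,U)$ be the output from the initial state $x$ under the input sequence $U$. We omit $U$ for the training input.

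**Assumption 1 (Fading memory).** There is $\rho\in\mathcal L$ such that $|y_j(x,\theta,U)-y_j(\hat x,\theta,U)|\le\rho(j)$ for all $j\in\mathbb N$, $x,\hat x\in\mathcal X$, $\theta\in\Theta$, and $U\in\mathcal U^{\mathbb N}$.

Let $\Omega:=\mathcal U^{\mathbb N}$ be the compact space of input histories. Put $\omega_j:=(u_j,u_{j-1},\dots)$, where the inputs at negative times are arbitrary. For a history $\omega$, start the model $k$ steps in the past and record the present output. By Assumption 1 and invariance of $\mathcal X$, these outputs converge uniformly as $k\to\infty$. The limit is the continuous *steady-state output* $g(\omega,\theta)=g_\theta(\omega)$; compare [11]. It satisfies
$$|y_j(x,\theta)-g_\theta(\omega_j)|\le\rho(j).\tag{1}$$

### 2.2. System identification

The SEM cost is
$$J_N(x,\theta):=\sum_{j=0}^N\beta_j\,l(y_j(x,\theta),y_j^{\rm d})+r(\theta),$$
where $l\ge0$ is continuous and $r\ge0$ is finite and lower semicontinuous. The weights $\beta_j\ge0$ may depend on $N$. Throughout, their average $M(N)$ is positive and $\beta_j\le\bar\beta M(N)$ for some constant $\bar\beta$. There are no constraints besides $(x,\theta)\in\mathcal X_0\times\Theta$.

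Let $V^*$ be the minimum of $J_N$ and $\mathcal S^*$ the set of minimizers. For $\bar x\in\mathcal X_0$ and a fixed tolerance $\delta\ge0$, let
$$V'(\bar x):=\min_{\theta\in\Theta}J_N(\bar x,\theta),\qquad \mathcal S'_\delta(\bar x):=\{\theta\in\Theta: J_N(\bar x,\theta)\le V'(\bar x)+\delta M(N)\}.$$
The setting of [1] is $\delta=0$.

A *solution tuple* consists of $N$, $\bar x\in\mathcal X_0$, $\theta'\in\mathcal S'_\delta(\bar x)$, and a pair $(x^*,\theta^*)$ that minimizes $\sum_{j=0}^N\beta_jd_j$ over $\mathcal S^*$, where
$$d_j:=|y_j(\bar x,\theta')-y_j(x^*,\theta^*)|.$$
The discrepancies $d_j$ are bounded by a constant $\bar d$.

## 3. The turnpike phenomenon under fading memory

### 3.1. Turnpike notions and related properties

**Definition 1 (Turnpike properties).** The SEM problem has the

- *pointwise turnpike property* if there is $\sigma\in\mathcal L$ with $d_j\le\sigma(j)$, $j\in[0,N]$, for all solution tuples;
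- *cumulative turnpike property* if there are $\alpha\in\mathcal K_\infty$ and $E>0$ with $\sum_{j=0}^N\alpha(d_j)\le E$ for all solution tuples;
- *mean turnpike property* if $\frac1{N+1}\sum_{j=0}^Nd_j\to0$ as $N\to\infty$, uniformly over the solution tuples.

The cumulative notion and the following properties are taken from [1]. The supply rate of a solution tuple is
$$s_j:=\beta_j\big[l(y_j(\bar x,\theta'),y^{\rm d}_j)-l(y_j(x^*,\theta^*),y^{\rm d}_j)\big]+\frac{r(\theta')-r(\theta^*)}{N+1}.$$

**Definition 2 (Dissipativity and coercivity).** The problem is *strictly dissipative* if there are $\alpha\in\mathcal K_\infty$ and $E>0$ such that every solution tuple admits storage values with $\Lambda_0\le M(N)E$, $\Lambda_{N+1}=0$, and
$$\Lambda_{j+1}-\Lambda_j\le s_j-M(N)\alpha(d_j),\qquad j\in[0,N].$$
The value function is *coercive* if there are $\alpha,\gamma\in\mathcal K_\infty$ and $E\ge0$ such that every solution tuple satisfies
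$$V'(\bar x)-V^*\ge M(N)\Big(\gamma\Big(\sum_{j=0}^N\alpha(d_j)\Big)-E\Big).$$

*Cost reachability* means that $(V'(\bar x)-V^*)/M(N)$ is bounded uniformly in $\bar x$ and $N$.

### 3.2. Equivalent characterizations

In place of cost reachability, we use a condition on the input alone.

**Assumption 2 (Recurrent input).** If an open set $O\subset\Omega$ contains an accumulation point of $(\omega_j)$, then $\{j:\omega_j\in O\}$ has positive lower density.

This holds for periodic and almost periodic inputs. It also holds almost surely for stationary ergodic inputs, by Birkhoff's theorem applied to a countable base of $\Omega$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\ge0$. The following statements are equivalent:*

a) *The problem has the pointwise turnpike property.*

b) *The problem has the cumulative turnpike property.*

c) *The problem is strictly dissipative.*

d) *The problem has the mean turnpike property.*

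*Each of them implies coercivity, and under cost reachability they are equivalent to it. The equivalence of a) and b) does not require Assumption 2.*

Thus, the large deviations permitted by the cumulative property can occur only at the beginning of the dataset. The steps b) ⇒ c) ⇒ coercivity, and coercivity ⇒ b) under reachability, follow [1, Lemmas 1–3].

*Proof.* a) ⇒ b). As in [1, Prop. 2], put $\tilde\sigma(s):=\sigma(s)+1/s$, $\alpha(s):=(\tilde\sigma^{-1}(s))^{-2}$, and $\alpha(0):=0$. Then $\alpha\in\mathcal K_\infty$ and $\alpha(\sigma(j))\le j^{-2}$ for $j\ge1$.

b) ⇒ c). Take $\Lambda_j:=\sum_{t=j}^N(M(N)\alpha(d_t)-s_t)$ and use $\sum_ts_t=J_N(\bar x,\theta')-V^*\ge0$.

c) ⇒ d). Summing the dissipation inequality gives
$$\sum_{j=0}^N\alpha(d_j)\le\frac{V'(\bar x)-V^*}{M(N)}+\delta+E,\tag{2}$$
which proves coercivity. Let $m_l$ be a modulus of continuity of $l$ on the bounded set of outputs and data. By Assumption 1,
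$$V'(\bar x)-V^*\le J_N(\bar x,\theta^*)-J_N(x^*,\theta^*)\le\bar\beta M(N)\sum_{j=0}^Nm_l(\rho(j)).$$
The right-hand side of (2) is therefore $o(N)$, uniformly over the tuples. Since $d_j\le\varepsilon+\bar d\,\alpha(d_j)/\alpha(\varepsilon)$ for every $\varepsilon>0$, statement d) follows.

d) ⇒ a). Suppose a) fails. Then the supremum of $d_j$ over all tuples and all $j\in[i,N]$ does not vanish as $i\to\infty$. Hence there are $\varepsilon>0$, tuples indexed by $k$, and times $j_k\le N_k$ with $j_k\to\infty$ and $d_{j_k}\ge4\varepsilon$. Along a subsequence, $\theta'_k\to\theta_1$, $\theta^*_k\to\theta_2$, and $\omega_{j_k}\to\omega$. By (1), $\omega$ belongs to the open set
$$O:=\{\hat\omega\in\Omega:|g_{\theta_1}(\hat\omega)-g_{\theta_2}(\hat\omega)|>3\varepsilon\}.$$
By (1) and uniform continuity of $g$, there is $j_0$ such that, for large $k$, the $k$th tuple has $d_j\ge\varepsilon$ whenever $j\in[j_0,N_k]$ and $\omega_j\in O$. Under Assumption 2, these indices form a positive fraction of $[0,N_k]$, which contradicts d). Without Assumption 2, their number is still unbounded, which contradicts b).

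Finally, coercivity and reachability together bound $\gamma(\sum_j\alpha(d_j))$, which gives b). ∎

**Counterexample 1 (Coercivity without reachability).** Let $x^+=x/(1+x)$ and $y=\theta+x$, with $\mathcal X=[0,1]$, $\mathcal X_0=\{0,1\}$, and $\Theta=\{-1,1\}$. Take a constant input, $y^{\rm d}_j=0$, $l(y,y^{\rm d})=|y-y^{\rm d}|$, $\beta_j=1$, $r=0$, and $\delta=0$. Assumptions 1 and 2 hold with $\rho(j)=1/(j+1)$, and $\mathcal S^*=\{(1,-1)\}$.

For $\bar x=1$, all $d_j$ vanish. For $\bar x=0$, both parameters are optimal, and
$$V'(0)-V^*=\sum_{j=0}^N\frac1{j+1}\ge\log(N+2)\ge\log\Big(1+\frac12\sum_{j=0}^Nd_j\Big).$$
The value function is thus coercive. However, $\theta'=1$ gives $d_j\ge1$ for all $j$, so a)–d) fail. If instead $\Theta=\{-1\}$, then a)–d) hold although reachability fails.

## 4. Conditions for turnpike behavior with random data

In this section, $\beta_j\equiv1$ and $r$ is bounded on $\Theta$. The functions and constants in Definitions 1 and 2 may depend on the realization of the data. We repeatedly use that ergodic averages of a jointly continuous function on a compact set converge almost surely, uniformly in a parameter. This follows from Birkhoff's theorem and uniform continuity.

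### 4.1. Uniqueness implies turnpike behavior

**Proposition 1.** *Let Assumption 1 hold, let $\delta\ge0$, and let $(u_j,y_j^{\rm d})_{j\in\mathbb Z}$ be stationary and ergodic. Suppose that any two minimizers of $\theta\mapsto\mathbb E\,l(g_\theta(\omega_0),y^{\rm d}_0)$ give the same output $g_\theta(\omega_0)$ almost surely. Then statements a)–d) of Theorem 1 hold almost surely.*

*Proof.* By (1), $J_N/(N+1)$ converges uniformly to this expected cost. As in [5, 6], $\theta'$ and $\theta^*$ therefore approach its set of minimizers, uniformly over the tuples. Likewise, the average of the $d_j$ differs by $o(1)$ from the function $(\theta,\hat\theta)\mapsto\mathbb E|g_\theta(\omega_0)-g_{\hat\theta}(\omega_0)|$ evaluated at $(\theta',\theta^*)$. This function is continuous and vanishes on pairs of minimizers. Hence d) holds, and Theorem 1 applies. ∎

Neither convexity, identifiability, nor the optimality condition [1, Ass. 5] is needed.

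### 4.2. Turnpike behavior implies uniqueness

A function of $(\omega,\theta)$ has *exponentially fading memory* if it changes by at most $C\lambda^k$, uniformly in $\theta$, when the entries of $\omega$ after the first $k$ are altered. We call it *regular* if, in addition, it is continuous and is Lipschitz in $\theta$ uniformly in $\omega$.

**Assumption 3 (Least squares with noisy data).**

1. The stage cost is $l(y,y^{\rm d})=|y-y^{\rm d}|^2$. Assumption 1 holds with $\rho(j)=C\lambda^j$, and $g$ is regular.
2. The inputs $u_j$, $j\in\mathbb Z$, are i.i.d. with support $\mathcal U$.
3. The data are $y_j^{\rm d}=g^{\rm d}(\omega_j)+e_j$, where $g^{\rm d}$ is continuous with exponentially fading memory.
4. The $e_j$ are i.i.d., independent of the inputs, bounded, and centered. They have a density, and their support contains a ball around the origin.

Item 1 covers contracting networks with Lipschitz activation functions. The plant $g^{\rm d}$ need not belong to the model class.

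Let $\mu$ be the law of $\omega_0$, which has full support. Let $\mathcal H:=L^2(\mu;\mathbb R^p)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define
$$\varphi_\theta:=g_\theta-g^{\rm d},\qquad L(\theta):=\|\varphi_\theta\|^2,\qquad \Theta^\circ:=\arg\min_\Theta L,\qquad \mathcal G:=\{g_\theta:\theta\in\Theta^\circ\},$$
and $L^\circ:=\min_\Theta L$. The compact set $\mathcal G$ consists of the best steady-state approximations of the plant. It does not depend on $N$, the noise, or the initial state.

**Definition 3 (Exceptional set).** The set $\mathcal G$ is *exceptional* if it has more than one element and $\{v\in\mathcal G:\langle v-g^{\rm d},\psi\rangle\ge c\}$ is connected or empty for all $\psi\in\mathcal H$ and $c\in\mathbb R$.

This is the two-piece property of Banchoff [12]. Taking $\psi=0$ shows that a disconnected set is never exceptional. In particular, neither is a finite or countable set, or a set with an isolated point.

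The next notion is in the spirit of stochastic dissipativity [13]. It concerns all trajectories, and its storage function depends neither on time nor on $N$.

**Definition 4 (Stationary dissipativity).** The problem is *stationarily dissipative* if there are $\theta^\circ\in\Theta$, $\alpha\in\mathcal K_\infty$, and a bounded measurable function $\Lambda$ such that, for all $(x,\theta,\omega)\in\mathcal X\times\Theta\times\Omega$,
$$\mathbb E\,\Lambda(f(x,u;\theta),\theta,\omega^+)-\Lambda(x,\theta,\omega)\le\mathbb E\big[l(y,y^{\rm d})-l(y^\circ,y^{\rm d})-\alpha(|y-y^\circ|)\big].\tag{3}$$
Here $(u,e)$ is a new sample, $\omega^+=(u,\omega)$, $y=h(x,u;\theta)$, $y^\circ=g_{\theta^\circ}(\omega^+)$, and $y^{\rm d}=g^{\rm d}(\omega^+)+e$.

Exact minimizers need a further condition. For example, if $\mathcal X_0$ is a single point and $\delta=0$, then all $d_j$ vanish whatever $\mathcal G$ is.

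**Assumption 4 (Distinguishable transients).** The set $\Theta^\circ$ is finite. Moreover, there is an infinite set $\mathcal X_1\subset\mathcal X_0$ such that, for distinct $x,\hat x\in\mathcal X_1$ and for $\theta,\hat\theta\in\Theta^\circ$ with $g_\theta\ne g_{\hat\theta}$, the sequences $(y_j(x,\theta)-y_j(\hat x,\theta))_j$ and $(y_j(x,\hat\theta)-y_j(\hat x,\hat\theta))_j$ differ almost surely.

We can now state the main result.

**Theorem 2.** *Let Assumption 3 hold. Suppose either that $\delta>0$ and $\mathcal G$ is not exceptional, or that $\delta=0$ and Assumption 4 holds. The following statements are equivalent:*

a) *Almost surely, the three turnpike properties, strict dissipativity, and coercivity all hold.*

b) *With positive probability, at least one of these five properties holds.*

c) *The set $\mathcal G$ has exactly one element.*

d) *The problem is stationarily dissipative.*

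*The implications d) ⇔ c) ⇒ a) hold under Assumption 3 alone, for every $\delta\ge0$.*

Theorem 2 is a zero–one law, and it reduces the properties of [1, Th. 1] to a single deterministic approximation problem. The proof is given in Appendix B.

**Remark 1 (Uniqueness).** If the plant belongs to the model class, then $\mathcal G=\{g^{\rm d}\}$, however redundant the parameterization is. In general, let $\theta^\circ\in\Theta^\circ$ and $\kappa\in(0,1)$, and replace $g^{\rm d}$ by $(1-\kappa)g^{\rm d}+\kappa g_{\theta^\circ}$. Up to a constant, $L$ becomes $(1-\kappa)L(\theta)+\kappa\|g_\theta-g_{\theta^\circ}\|^2$. Hence c), and also condition (4) below, hold for plants arbitrarily close to any given one.

### 4.3. A rate for analytic models

**Assumption 5 (Analyticity and growth).** For some complex neighborhood $\mathcal V$ of $\Theta$, the function $g$ has a continuous extension to $\Omega\times\mathcal V$ that is holomorphic in $\theta$ and has exponentially fading memory. Moreover, there are $\theta^\circ\in\Theta$ and $c_L>0$ with
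$$L(\theta)-L(\theta^\circ)\ge c_L\|g_\theta-g_{\theta^\circ}\|^2,\qquad\theta\in\Theta.\tag{4}$$

The extension exists if $f$ and $h$ are real analytic, $\mathcal X$ is convex, and $\partial f/\partial x$ has spectral norm below one on $\mathcal X\times\mathcal U\times\Theta$. Indeed, the contraction then persists on a complex neighborhood. Condition (4) holds with $c_L=1$ if the plant belongs to the model class. The Hessian of $L$ may be singular.

**Theorem 3.** *Let Assumptions 3 and 5 hold and let $\delta\ge0$. Almost surely, all solution tuples with sufficiently large $N$ satisfy*
$$d_j\le C\lambda^j+C\sqrt{\frac{\log\log N}{N}},\qquad j\in[0,N],\tag{5}$$
*and the cumulative turnpike property holds with*
$$\alpha_0(s):=\frac{s^2}{\log\log(16+1/s)}.$$
*Conversely, there is a first-order linear model satisfying these assumptions for which, almost surely and for every $\delta\geq 0$, the cumulative turnpike bound fails for every $\alpha\in\mathcal K_\infty$ with $\alpha(s)/\alpha_0(s)\to\infty$ as $s\to0$.*

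The proof is given in Appendix C.

## 5. Examples

Below, $r=0$, the inputs are independent fair signs, and the noise satisfies Assumption 3.

**Failure for exact minimizers.** Fit the model $x^+=ax+bu$, $y=x$ to the delay $y_j^{\rm d}=u_{j-2}+e_j$, with $|a|\le0.9$, $|b|\le1$, and $\mathcal X_0=\mathcal X=[-10,10]$. Then
$$L(a,b)=1-2ab+\frac{b^2}{1-a^2},$$
and $\Theta^\circ$ consists of the two points $\pm(2^{-1/2},2^{-3/2})$. Their steady-state outputs differ, and so do their transients $a^j(x-\hat x)$. By Theorem 2 with $\delta=0$, all three properties of [1, Th. 1] fail almost surely. The model is nevertheless linear and contracting, and cost reachability holds.

**An exceptional set.** Let $x^+=x/2$ and $y=x+\theta$ in $\mathbb R^3$. Let $\mathcal X_0=\mathcal X$ be the unit ball, $\Theta$ the unit sphere, and $g^{\rm d}=0$. Then $\mathcal G$ is a sphere, which is exceptional.

Put $Z_N:=\sum_{j=0}^Ne_j$. Up to terms independent of $(x,\theta)$, we have $J_N=-2\theta^\top Z_N+O(1)$. Hence $\theta'$ and $\theta^*$ are within $C|Z_N|^{-1/2}$ of $Z_N/|Z_N|$. A nondegenerate random walk in $\mathbb R^3$ is transient [14], so $|Z_N|\to\infty$. The mean turnpike property therefore holds almost surely for every $\delta\ge0$. Exceptional sets must thus be excluded in Theorem 2.

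**Sharpness of the rate.** Consider
$$x^+=ax+bu,\qquad y=x+u,\qquad y^{\rm d}_j=u_j+e_j,\tag{6}$$
with $\Theta=[0,\frac12]\times[-1,1]$ and $\mathcal X_0=\mathcal X=[-2,2]$. The plant belongs to the model class, and Assumptions 3 and 5 hold. Lemma 5 shows that this example has the property claimed in the last part of Theorem 3.

In particular, the bound fails for $\alpha(s)=s^2$, which the sufficient conditions in [1, Sec. 4] would yield. The optimality condition [1, Ass. 5] is therefore violated almost surely, although the turnpike property holds.

## 6. Conclusion

For models with fading memory and recurrent inputs, strict dissipativity and three turnpike notions coincide without cost reachability. For least squares with noisy data, and under the conditions of Theorem 2, they hold exactly when the best steady-state approximation is unique. We have not determined which exceptional sets give turnpike behavior, nor whether uniqueness is necessary for exact minimizers under weaker conditions than Assumption 4.

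## Appendix A. A functional law of the iterated logarithm

Let $\mathcal F_N:=\sigma(u_j,e_j:j\le N)$. We use two published results.

- In a separable 2-smooth Banach space, such as a closed subspace of $L^q$ with $2\le q<\infty$, let $(D_j)$ be stationary, ergodic, square-integrable martingale differences. Then almost surely $\limsup_N\|\sum_{j<N}D_j\|/\Gamma_N\le(\mathbb E\|D_0\|^2)^{1/2}$. On a suitable probability space, these sums differ by $o(\Gamma_N)$ almost surely from sums of i.i.d. centered Gaussian vectors with the same covariance [15, Th. 2.3, Cor. 2.6].
- For such Gaussian vectors, consider the interpolated partial sums up to time $nt$, $t\in[0,1]$, divided by $\Gamma_n$. Almost surely, their uniform limit points include every path $t\mapsto\int_0^t\mathbb E[D_0\xi(s)]\,ds$, where $\xi(s)$ are real random variables, piecewise constant in $s$, with $\int_0^1\mathbb E\,\xi(s)^2ds\le1$ [16].

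**Lemma 1.** *Let the inputs and noise satisfy Assumption 3, and let $A$ and $B$ be regular on $\Omega\times\Theta$. Put*
$$F_j(\theta):=A(\omega_j,\theta)+e_j^\top B(\omega_j,\theta),\qquad W_N:=\sum_{j=0}^N(F_j-\mathbb EF_0).$$

i) *Almost surely, $\sup_\theta|W_N(\theta)|\le C\Gamma_N$ for all large $N$.*

ii) *Let $\psi:[0,1]\to\mathcal H$ be continuous and piecewise linear with $\psi(0)=0$. There is $\varepsilon>0$ such that, almost surely, along a subsequence of $n$,*
$$\max_{N\le n}\ \sup_\theta\big|W_N(\theta)/\Gamma_n-\varepsilon\langle B(\cdot,\theta),\psi(N/n)\rangle\big|\to0.$$

*Proof.* Extend $A$, and each component of $B$, to a cube $Q\supset\Theta$ by $\min_{\vartheta\in\Theta}[A(\omega,\vartheta)+C|\theta-\vartheta|]$. This preserves regularity.

Fix $q>2o$. The Sobolev–Slobodeckij space $W^{1/2,q}(Q)$ is isometric to a closed subspace of an $L^q$ space and embeds continuously into $C(Q)$. Its norm satisfies
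$$\|v\|_{W^{1/2,q}}\le C\|v\|_\infty+C\|v\|_\infty^{1/4}\operatorname{Lip}(v)^{3/4}.$$
Hence $F_j$ is a bounded random vector in this space, and it has exponentially fading memory in this norm.

We use Gordin's decomposition. The series $Z_j:=\sum_{k\ge j}\mathbb E[F_k-\mathbb EF_0\mid\mathcal F_{j-1}]$ converges, is bounded, and depends only on the inputs. Therefore $D_j:=F_j-\mathbb EF_0+Z_{j+1}-Z_j$ are bounded stationary ergodic martingale differences, and $W_N=\sum_{j=0}^ND_j+O(1)$. This proves i).

For ii), let $\Sigma$ be the noise covariance, which is invertible. Take $\xi(s):=\varepsilon e_0^\top\Sigma^{-1}\dot\psi(s)(\omega_0)$ with $\varepsilon$ small. Since $e_0$ is centered and independent of the inputs, $\mathbb E[D_0\xi(s)](\theta)=\varepsilon\langle B(\cdot,\theta),\dot\psi(s)\rangle$. The two cited results give the claim. ∎

From now on, unless stated otherwise,
$$F_j(\theta):=|\varphi_\theta(\omega_j)-e_j|^2-|e_j|^2,\qquad S_N:=\sum_{j=0}^NF_j=(N+1)L+W_N.$$
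This corresponds to $A=|\varphi_\theta|^2$ and $B=-2\varphi_\theta$. By (1), there is a deterministic $C_0$ with
$$\Big|J_N(x,\theta)-\sum_{j=0}^N|e_j|^2-S_N(\theta)\Big|\le C_0\quad\text{for all }N,x,\theta.\tag{7}$$

## Appendix B. Proof of Theorem 2

By (7), cost reachability holds, and Assumption 2 holds almost surely. Theorem 1 thus shows that the five properties almost surely hold or fail together. Proposition 1 gives c) ⇒ a), and a) ⇒ b) is trivial. We prove c) ⇔ d) in Lemma 2 and b) ⇒ c) in Lemmas 3 and 4.

**Lemma 2.** *Under Assumption 3, stationary dissipativity holds if and only if $\mathcal G$ is a singleton.*

*Proof.* Write (3) as $P\Lambda-\Lambda\le q$, where $P$ is the transition operator of $(x,\theta,\omega)$. By (1) and fading memory, $P^kq$ converges uniformly to
$$\bar q(\theta):=L(\theta)-L(\theta^\circ)-\mathbb E\,\alpha(|g_\theta(\omega_0)-g_{\theta^\circ}(\omega_0)|).$$
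The convergence is exponential if $\alpha$ is Lipschitz.

If (3) holds, apply $P^k$ and average over $k$. Since $\Lambda$ is bounded, this gives $\bar q\ge0$. Hence $\mathcal G=\{g_{\theta^\circ}\}$.

Conversely, let $\mathcal G=\{g_{\theta^\circ}\}$ and put
$$m(s):=\min\big\{1,\ \inf\{L(\theta)-L^\circ:\|g_\theta-g_{\theta^\circ}\|_\infty\ge s\}\big\}.$$
This function is non-decreasing. It is positive for $s>0$, by compactness and because $\mu$ has full support. Choose $\bar s>\max_\theta\|g_\theta-g_{\theta^\circ}\|_\infty$ and set $\alpha(s):=\bar s^{-1}\int_0^sm$. Then $\alpha\in\mathcal K_\infty$ is Lipschitz and $\alpha\le m$ on $[0,\bar s]$, so $\bar q\ge0$. The bounded function $\Lambda:=-\sum_{k\ge0}(P^kq-\bar q)$ satisfies $P\Lambda-\Lambda=q-\bar q\le q$. ∎

Now suppose that $\mathcal G$ is neither a singleton nor exceptional. Then there are $\psi_0$, $c$, and disjoint nonempty compact sets $\mathcal G_1,\mathcal G_2$ with
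$$\{v\in\mathcal G:\langle v-g^{\rm d},\psi_0\rangle\ge c\}=\mathcal G_1\cup\mathcal G_2.$$
If $\mathcal G$ is finite, we take $\psi_0=0$ and $c=0$. Let $3\eta$ be the distance between $\mathcal G_1$ and $\mathcal G_2$. Cover $\Theta$ by the compact sets
$$\Theta_i:=\{\theta:\operatorname{dist}(g_\theta,\mathcal G_i)\le\eta\},\quad i=1,2,\qquad\Theta_3:=\{\theta:\operatorname{dist}(g_\theta,\mathcal G_1\cup\mathcal G_2)\ge\eta\}.$$
With the convention $\min\emptyset=\infty$, define
$$V_N^i(x):=\min_{\Theta_i}J_N(x,\cdot),\qquad s_N^i:=\min_{\Theta_i}S_N,\qquad\Delta_N(x):=V^1_N(x)-V^2_N(x).$$
Let $\bar\Delta_N$ be the mean of the maximum and the minimum of $\Delta_N$ over $\mathcal X_0$. By (7), $|\bar\Delta_N-(s^1_N-s^2_N)|\le2C_0$.

**Lemma 3 (Repeated near-ties).** *Almost surely, for every $\zeta>0$ there are infinitely many $N$ such that $|\bar\Delta_N|<\zeta$ and $V'(x)=\min\{V^1_N(x),V^2_N(x)\}$ for all $x\in\mathcal X_0$.*

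*Proof.* It suffices to treat one fixed $\zeta$. Choose $\kappa\in(0,1)$ so small that all values $\kappa\varphi_\theta(\omega)$ lie in a closed ball $\mathcal B$ contained in the support of the noise. Let $\nu:=\kappa\eta^2/8$, and let $R$ be a deterministic bound on $2|F_j(\theta)|$. Define the $\mathcal F_N$-measurable event
$$\mathcal E_N:=\Big\{|s^1_N-s^2_N|\le R,\quad s^3_N\ge\min\{s^1_N,s^2_N\}+\sqrt N,\quad\sup_\theta\Big|\frac{S_N(\theta)}{N+1}-L(\theta)\Big|\le\nu\Big\}.$$

*Step 1: almost surely, $\mathcal E_N$ occurs infinitely often.* The third condition holds for all large $N$. For $i=1,2$, choose $\theta_i$ with $g_{\theta_i}\in\mathcal G_i$ and put $\varphi_i:=\varphi_{\theta_i}$. Apply Lemma 1 to the path $\psi$ that interpolates $0,\varphi_1,\psi_0,\varphi_2$ linearly at $t=0,\frac13,\frac23,1$. Along the resulting subsequence, uniformly for $N\in[n/3,n]$,
$$\frac{S_N(\theta)-(N+1)L^\circ}{\Gamma_n}=\frac{N+1}{\Gamma_n}\big(L(\theta)-L^\circ\big)-2\varepsilon\langle\varphi_\theta,\psi(N/n)\rangle+o(1).$$
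Since $N/\Gamma_n\to\infty$, compactness gives
$$\frac{s^i_N-(N+1)L^\circ}{\Gamma_n}=-2\varepsilon\max_{\theta\in\Theta_i\cap\Theta^\circ}\langle\varphi_\theta,\psi(N/n)\rangle+o(1).\tag{8}$$
If $\Theta_3\cap\Theta^\circ$ is empty, the left-hand side for $i=3$ tends to $+\infty$ instead.

For $\theta\in\Theta^\circ$, we have
$$\langle\varphi_\theta,\varphi_i\rangle=L^\circ-\tfrac12\|\varphi_\theta-\varphi_i\|^2.\tag{9}$$
If $\theta\in\Theta_3\cap\Theta^\circ$, then also $\langle\varphi_\theta,\psi_0\rangle<c\le\langle\varphi_i,\psi_0\rangle$. Thus $\langle\varphi_\theta,v\rangle<\langle\varphi_i,v\rangle$ for every $v$ on the segment from $\varphi_i$ to $\psi_0$, with a uniform margin by compactness. By (8), the second condition in $\mathcal E_N$ holds for all $N\in[n/3,n]$ once $n$ is large.

By (8) and (9), $s^1_N-s^2_N$ is negative at $N=\lceil n/3\rceil$ and positive at $N=n$. Its increments are at most $R$ in modulus, so the first condition holds at some intermediate $N$.

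*Step 2: there are $k$ and $p_0>0$ with $\mathbb P(|\bar\Delta_{N+k}|<\zeta\mid\mathcal F_N)\ge p_0$ on $\mathcal E_N$.* Call an input block $(u_{N+1},\dots,u_{N+k})$ *typical* if, for every past and all $\theta,\hat\theta$, the block averages of $|\varphi_\theta(\omega_j)|^2$ and $|\varphi_\theta(\omega_j)-\varphi_{\hat\theta}(\omega_j)|^2$ are within $\nu$ of their expectations. Changing the past changes these averages by $O(1/k)$. We may therefore fix $k$ such that typical blocks have probability at least $1/2$ and $k\kappa\eta^2/2>R+2C_0$.

Fix a past in $\mathcal E_N$ and a typical block. Let $\vartheta$ minimize $S_N$ on $\Theta_1$. Then $L(\vartheta)\le L^\circ+2\nu$. Consider the noise values $e_j=\kappa\varphi_\vartheta(\omega_j)$ on the block. The identity
$$|a-\kappa b|^2=(1-\kappa)|a|^2+\kappa|a-b|^2-\kappa(1-\kappa)|b|^2$$
shows that every $\theta\in\Theta_2$ satisfies
$$\sum_{j=N+1}^{N+k}\big(F_j(\theta)-F_j(\vartheta)\big)\ge k\big[-4\nu(1-\kappa)+\kappa(\eta^2-\nu)\big]\ge\frac{k\kappa\eta^2}{2}.$$
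Hence $\bar\Delta_{N+k}\le R+2C_0-k\kappa\eta^2/2<0$. Exchanging $\Theta_1$ and $\Theta_2$ gives another noise block in $\mathcal B^k$ with $\bar\Delta_{N+k}>0$.

The quantity $\bar\Delta_{N+k}$ is Lipschitz in the noise block, with a constant independent of $N$, the past, and the inputs. It therefore vanishes at some point of the convex set $\mathcal B^k$, and it has modulus below $\zeta$ on a ball of fixed radius around that point. Since $\mathcal B^k$ is a compact subset of the support, the probabilities of such balls have a positive lower bound. This proves the claim.

*Step 3: conclusion.* Apply Lévy's conditional Borel–Cantelli lemma [14] along each residue class modulo $k$. By Steps 1 and 2, the events $\mathcal E_N\cap\{|\bar\Delta_{N+k}|<\zeta\}$ occur infinitely often, almost surely. For large such $N$,
$$s^3_{N+k}-\min\{s^1_{N+k},s^2_{N+k}\}\ge\sqrt N-kR>2C_0.$$
By (7), the minimum defining $V'(x)$ at time $N+k$ is attained in $\Theta_1\cup\Theta_2$. ∎

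**Lemma 4.** *Under the hypotheses of Theorem 2, if $\mathcal G$ is not a singleton, then the mean turnpike property fails almost surely.*

*Proof.* We first show:

(∗) Almost surely, for every $N$, all pairs in $\mathcal S^*$ generate the same outputs on $[0,N]$.

Condition on the inputs and stack the output data in a vector $Y$. The function $|Y|^2-V^*$ is finite and is a maximum of affine functions of $Y$. Twice any optimal output vector is a subgradient. A finite convex function is differentiable almost everywhere, and $Y$ has a density. This proves (∗).

Next we show that, for infinitely many $N$, there are $x_1,x_2\in\mathcal X_0$ and parameters
$$\theta'_i\in\mathcal S'_\delta(x_i)\cap\Theta_i,\qquad i=1,2.\tag{10}$$
If $\delta>0$, use Lemma 3 with $\zeta=\delta$. It gives $x_1,x_2$ with $\Delta_N(x_1)<\delta$ and $\Delta_N(x_2)>-\delta$, and (10) follows.

Let $\delta=0$. The difference $J_N(x,\theta)-J_N(\hat x,\theta)$ converges uniformly to a continuous function $\tau(x,\hat x,\theta)$. Choose a finite set $\mathcal X_2\subset\mathcal X_1$ with more than $(\#\Theta^\circ)^2$ elements. For $i=1,2$, the minimizers of $J_N(x,\cdot)$ on $\Theta_i$ approach the finite set $\Theta_i\cap\Theta^\circ$. For each large $N$, the pigeonhole principle thus gives distinct $x,\hat x\in\mathcal X_2$ whose minimizers are within $o(1)$ of the same points $\theta_i\in\Theta_i\cap\Theta^\circ$, $i=1,2$.

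The difference $V^i_N(x)-V^i_N(\hat x)$ lies between the values of $J_N(x,\cdot)-J_N(\hat x,\cdot)$ at the two minimizers. Consequently,
$$\Delta_N(x)-\Delta_N(\hat x)=\tau(x,\hat x,\theta_1)-\tau(x,\hat x,\theta_2)+o(1).$$
Given the inputs, the main term is affine in the noise. By Assumption 4, some $e_j$ has a nonzero coefficient, so this term is nonzero almost surely. There are only finitely many choices of $(x,\hat x,\theta_1,\theta_2)$. Hence $\max\Delta_N-\min\Delta_N\ge2\zeta$ for some random $\zeta>0$ and all large $N$. Lemma 3 now gives $\min\Delta_N<0<\max\Delta_N$ infinitely often, and (10) follows.

In both cases, $\|g_{\theta'_1}-g_{\theta'_2}\|\ge\eta$. By (1) and the uniform ergodic theorem, the two output sequences have root mean square distance at least $\eta-o(1)$. By (∗), both are compared with the same optimal sequence, so one of them has distance at least $\eta/2-o(1)$ from it. Since $d_j\le\bar d$, the mean turnpike property fails. ∎

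## Appendix C. Proof of Theorem 3

### C.1. Upper bound

We use the following facts from [17, Ch. II]. The ring of holomorphic germs at a point $\theta_0$ is Noetherian. Let $c_1,\dots,c_k$ be holomorphic on a polydisc $Q$ centered at $\theta_0$, and let $I$ be the ideal generated by their germs.

- The set of holomorphic functions on $Q$ with germ in $I$ is closed under uniform limits.
- There are a smaller concentric polydisc $Q'$ and a constant $C$ such that every bounded function $v$ in this set can be written as $v=\sum_ic_iv_i$ on $Q'$, with $v_i$ holomorphic and $\sup_{Q'}|v_i|\le C\sup_Q|v|$.

Factorizations of the following kind are also used in singular learning theory [9]. Put $\chi_\theta:=g_\theta-g_{\theta^\circ}$. Fix $\theta_0\in\Theta$ and a polydisc $Q$ around it with closure in $\mathcal V$. The germs of the holomorphic functions $\theta\mapsto\int b^\top\chi_\theta\,d\mu$, $b\in\mathcal H$, generate an ideal $I$. Finitely many of them, say $c_i(\theta)=\int b_i^\top\chi_\theta\,d\mu$, already generate it.

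Since $\mu$ has full support, each component of $\theta\mapsto\chi_\theta(\omega)$ is a uniform limit on $Q$ of its averages over shrinking neighborhoods of $\omega$. Its germ therefore lies in $I$, and it can be divided by the $c_i$ on $Q'$.

Among all square-integrable holomorphic solutions $(v_i)$ on $Q'$, choose the one of least $L^2$ norm. It depends linearly on $v$. By Cauchy's estimates, its supremum and Lipschitz constant on a smaller closed polydisc are at most $C\sup_Q|v|$. The coefficients thus inherit continuity in $\omega$ and exponentially fading memory from $\chi$. Taking real parts, we obtain regular functions $H_i$ with
$$\chi_\theta(\omega)=\sum_{i=1}^kc_i(\theta)H_i(\omega,\theta),\qquad|c_i(\theta)|\le C\|\chi_\theta\|,\tag{11}$$
on a compact neighborhood of $\theta_0$ in $\Theta$. Finitely many such neighborhoods cover $\Theta$. In particular, $\|\chi_\theta\|_\infty\le C\|\chi_\theta\|$ on $\Theta$.

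By (11),
$$F_j(\theta)-F_j(\theta^\circ)=\sum_ic_i(\theta)\,H_i(\omega_j,\theta)^\top\big(\chi_\theta(\omega_j)+2\varphi_{\theta^\circ}(\omega_j)-2e_j\big).$$
Apply Lemma 1 i) to the factor of each $c_i$, on each neighborhood. Almost surely, for large $N$ and all $\theta\in\Theta$,
$$|W_N(\theta)-W_N(\theta^\circ)|\le C\Gamma_N\|\chi_\theta\|.$$
For $\theta\in\{\theta',\theta^*\}$, (7) gives $S_N(\theta)-S_N(\theta^\circ)\le2C_0+\delta$. Together with (4), this yields
$$c_L(N+1)\|\chi_\theta\|^2\le C\Gamma_N\|\chi_\theta\|+2C_0+\delta.$$
Hence $\|\chi_\theta\|_\infty\le C\Gamma_N/N$, and (1) gives (5).

Finally, $\alpha_0(s+t)\le\alpha_0(2s)+\alpha_0(2t)$ and $\alpha_0(s)\le s^2$. For every $c>0$,
$$N\alpha_0(c\,\Gamma_N/N)\to2c^2.\tag{12}$$
Thus (5) bounds $\sum_j\alpha_0(d_j)$ uniformly for large $N$. The finitely many remaining values of $N$ are covered by $d_j\le\bar d$. ∎

### C.2. Lower bound

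Since $\mathcal S'_0\subset\mathcal S'_\delta$, the last part of Theorem 3 follows from (12) and the next lemma.

**Lemma 5.** *For the example (6) with $\delta=0$, there is $c_0>0$ such that, almost surely, for infinitely many $N$ some solution tuple has $d_j\ge c_0\Gamma_N/N$ for at least $N/20$ indices $j$.*

*Proof.* Write $\varphi_\theta=cw_a$, where
$$c:=\frac{b}{\sqrt{1-a^2}},\qquad w_a(\omega_j):=\sqrt{1-a^2}\sum_{k\ge0}a^ku_{j-1-k},\qquad\|w_a\|=1.$$
Let $\psi(t)(\omega_0):=u_{-2}-s(t)u_{-1}$ for $t\in[\frac12,1]$, where $s$ increases linearly from $\frac1{10}$ to $\frac25$. Join this path linearly to $\psi(0)=0$. Then
$$z_t(a):=\langle w_a,\psi(t)\rangle=\sqrt{1-a^2}\,(a-s(t))$$
is strictly increasing on $[0,\frac12]$, and $z_t(0)<0<z_t(\frac12)$.

Apply Lemma 1 ii) with $A=0$ and $B=w_a$. Along the resulting subsequence, let $N\in[n/2,n]$, $t:=N/n$, and $\gamma_N:=\varepsilon\Gamma_n/N$. Substituting $c=\gamma_Nv$ and using the uniform ergodic theorem, we get
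$$S_N(\theta)=N\gamma_N^2\big[(1+o(1))v^2-2(z_t(a)+o(1))v\big],$$
where the $o(1)$ terms are uniform in $a$ and $N$. Moreover, $\gamma_N\to0$ and $N\gamma_N^2\to\infty$.

Let $\Theta^\pm:=\{\theta\in\Theta:\pm b\ge0\}$. By (7), the minimizers of $S_N$ and of $J_N(x,\cdot)$ satisfy
$$(a,v)=(\tfrac12,z_t(\tfrac12))+o(1)\ \text{ on }\Theta^+,\qquad(a,v)=(0,z_t(0))+o(1)\ \text{ on }\Theta^-.\tag{13}$$
Consequently,
$$m_N:=\min_{\Theta^+}S_N-\min_{\Theta^-}S_N=N\gamma_N^2\big(z_t(0)^2-z_t(\tfrac12)^2+o(1)\big).$$
This tends to $-\infty$ at $N=\lceil n/2\rceil$ and to $+\infty$ at $N=n$. The increments of $m_N$ tend to zero, because $F_{N+1}=O(\gamma_N)$ at the minimizers. We can therefore choose $N\in[n/2,n]$ with $m_N=-\frac16+o(1)$.

The difference $J_N(x,\theta)-\sum_je_j^2-S_N(\theta)$ converges uniformly to a continuous function. At $b=0$, this function equals $x^2/(1-a^2)-2x\sum_{j\ge0}a^je_j$. By (13),
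$$\min_{\Theta^+}J_N(x,\cdot)-\min_{\Theta^-}J_N(x,\cdot)=-\frac16+\frac{x^2}3-2x\sum_{j\ge1}2^{-j}e_j+o(1).$$
For large $n$, this is negative at $x=0$ and positive at one of $x=\pm1$. The exact minimizers for these two initial states thus lie in $\Theta^+$ and $\Theta^-$, respectively.

If $u_{j-1}=u_{j-2}=1$, then for all $a\in[0,\frac12]$,
$$w_a(\omega_j)\ge\sqrt{1-a^2}\Big(1+a-\frac{a^2}{1-a}\Big)\ge\frac{\sqrt3}2.$$
There are $(\frac18+o(1))N$ such indices in $[N/2,N]$. At each of them, the two outputs differ by at least $\gamma_N/20$ for large $n$, by (1), (13), and $z_t(0)\le-\frac1{10}$.

The statement (∗) uses only Assumption 3, so both outputs are compared with the same optimal sequence. One of them therefore has $d_j\ge\gamma_N/40\ge\varepsilon\Gamma_N/(40N)$ for at least $N/20$ indices. ∎
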